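\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{times}
\usepackage{fullpage}

\theoremstyle{plain}\newtheorem{theorem}{Theorem}[section]
\theoremstyle{plain}\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\inj}{\mathrm{inj}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\title{Learning Random Deep Neural Networks:\\ Polynomial Time and Weight Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

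\begin{abstract}
We study the complexity of learning a deep neural network with random weights from random examples.
The network is fully connected and unbiased, with a smooth odd activation such as $\tanh$. It has
$n$ Gaussian inputs, hidden layers of width $\Theta(n)$, and a single output, and its depth may be
as large as a small multiple of $\log n$. We give an algorithm that uses $O(n^5)$ noisy examples,
runs in polynomial time with an exponent independent of the depth, and reaches mean squared error
$n^{-\Omega(1)}$. The algorithm also finds the depth, and recovers the weights of \emph{every} layer
to relative error $n^{-\Omega(1)}$. The previous guarantee for such networks, based on low-degree
polynomial approximation, takes superpolynomial time for any vanishing error and does not recover
weights.

We complement this with a lower bound: training an output layer on polynomially many fixed features
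leaves constant error on the same networks.

The core of the analysis is a structure theorem of independent interest. The third Hermite tensor of
a random deep network is close to that of a network with \emph{one} hidden layer, containing the
units of all layers side by side. The fifth Hermite tensor records how these units are wired
together.
\end{abstract}

\section{Introduction}

Under standard cryptographic assumptions, neural networks (NNs) with two hidden layers cannot be
learned efficiently, even from noiseless examples with Gaussian inputs~\cite{CGKM22}. The hard
networks are carefully constructed, and this leaves open the complexity of a \emph{typical} network,
one whose weights are drawn at random.

Vempala and Wilmes~\cite{VW19} started their study of gradient descent (GD) from the experimental
observation that data labeled by a random network tends to be learnable, and asked for a guarantee.
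They showed that GD on the output layer of a network with $n^{O(k)}$ random hidden units does as well
as the best polynomial of degree $k$, and that a cost of $n^{\Omega(k)}$ is unavoidable in the worst
case for algorithms using inner product queries. Since the degree needed to approximate a network
grows with the accuracy, they closed by asking for a fully polynomial bound when the data is labeled
by a network.

For one hidden layer, tensor methods now avoid the dependence on the degree in many cases. For deep
random networks, the best guarantee we know of still goes through polynomial approximation. Daniely,
Srebro and Vardi~\cite{DSV23} learn them at constant depth in time $n^{\mathrm{poly}(1/\eps)}$, or
$n^{\mathrm{polylog}(1/\eps)}$ for some activations. The difficulty is that each example gives only
one number. A unit in the middle of the network is separated from both the input and the output by
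unknown nonlinear layers, and there is no sparsity or low-dimensional subspace to exploit.

In this paper we give a polynomial-time algorithm that learns deep random networks to inverse
polynomial error, and recovers their weights. It needs only the components of the target of degrees
$3$ and $5$ to rebuild the hidden layers, which then supply the higher degrees. Its last step is the
output-layer training of~\cite{VW19}, applied to the rebuilt units.

\subsection{Results}\label{sec:results}

We consider unbiased NNs with inputs $x \sim \mcN(0,I_n)$, with $L$ hidden layers, and with a single
linear output unit. The widths are $n_0 = n$, $n_{L+1} = 1$, and $n/K \le n_\ell \le Kn$ for
$1 \le \ell \le L$, where $K$ is any constant. The network computes
\begin{equation}\label{eq:nn}
    h^0 = x, \qquad z^\ell = W^\ell h^{\ell-1}, \qquad h^\ell = \phi(z^\ell), \qquad f(x) = z^{L+1},
\end{equation}
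where $\phi$ acts on each coordinate. In a \emph{random network}, the entries of
$W^\ell \in \R^{n_\ell \times n_{\ell-1}}$ are independent $\mcN(0,1/n_{\ell-1})$ variables. The
learner knows $\phi$ and $K$, and receives independent examples $(x,y)$ with $\E(y \mid x) = f(x)$
and $\Var(y \mid x) \le 1$.

\begin{definition}
    For $q \ge 0$, let $\mu_r(q) = \E \phi^{(r)}(Y)$, where $Y \sim \mcN(0,q)$. An activation $\phi$
    is \emph{admissible} if it is odd and bounded, each of its derivatives is bounded, and
    $\mu_1(q)$ and $\mu_3(q)$ are nonzero for all $q \ge 0$.
\end{definition}

For example, $\tanh$, $\mathrm{erf}$, $\arctan$ and $\sin$ are admissible. In each case
$\phi'(t) = \int \cos(\omega t)\,d\nu(\omega)$ for a positive measure $\nu$, so
$\mu_1(q) = \int e^{-q\omega^2/2}d\nu > 0$ and $\mu_3(q) = -\int \omega^2e^{-q\omega^2/2}d\nu < 0$.
Rescaling the argument preserves admissibility. This covers any constant gain in the hidden weights,
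as well as the centered sigmoid $\tanh(t/2)$.

\paragraph{Learning guarantee.}
Throughout, ``with high probability'' means with probability $1-o(1)$ as $n \to \infty$, over the
weights, the examples and the algorithm's own randomness.

\begin{theorem}\label{thm:learn}
    For every admissible $\phi$ and every $K$, there are a constant $c_0 > 0$ and an algorithm with
    the following property. Given $O(n^5)$ examples labeled by a random network $f$ with
    $L \le c_0\log n$ hidden layers, it runs in time $n^{O(1)}$ and with high probability outputs a
    network $\hat f$ such that
    \[
        \E_x (\hat f(x) - f(x))^2 \le n^{-1/60}.
    \]
    The exponent in the running time is an absolute constant.
\end{theorem}

The network $\hat f$ has the same depth as $f$ and no more units, but its output unit is connected to
all layers. We have $\E f^2 \ge e^{-O(L)}$ with high probability (Lemma~\ref{lem:moments}), so the
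error is also small relative to the target. The algorithm uses the labels only through averages of
the form $\E(y\,G(x))$, that is, through inner product queries.

\paragraph{Weight recovery.}
Permuting the units of a hidden layer does not change $f$. Since $\phi$ is odd, neither does negating
all the weights into and out of a hidden unit. We recover the weights up to these symmetries.

\begin{theorem}\label{thm:recover}
    With high probability, the same algorithm outputs $L$ and matrices
    $\hat W^1,\dots,\hat W^{L+1}$ for which the following holds. After permuting and negating hidden
    units, and inserting zero weights for the units that were not found,
    \[
        \|\hat W^\ell - W^\ell\|_F^2 \le n^{-1/60}\,\|W^\ell\|_F^2
        \qquad \text{for all } 1 \le \ell \le L+1.
    \]
\end{theorem}

\paragraph{Lower bound.}
The hidden units have to be learned. In particular, output-layer training of a randomly initialized
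network of any polynomial size cannot give Theorem~\ref{thm:learn}.

\begin{theorem}\label{thm:fixed}
    Fix an admissible $\phi$ and constants $K$, $L$, $C$. There is an $\eps > 0$ such that for all
    sufficiently large $n$, and every linear space $\mcF$ of $L^2$ functions that has dimension at
    most $n^C$ and is chosen independently of the random network $f$,
    \[
        \E_f \min_{g \in \mcF} \E_x(f(x)-g(x))^2 \ge \eps.
    \]
\end{theorem}

\subsection{Approach and techniques}\label{sec:approach}

Let $z_j(x)$ be the input to hidden unit $j$, in any layer. We call the unit vector $u_j$ along
$\E \nabla z_j$ the \emph{direction} of $j$. In the first layer this is the normalized weight vector.
In later layers it describes $z_j$ poorly, since a constant fraction of the variance of $z_j$ is
nonlinear. Nevertheless, we show that
\begin{equation}\label{eq:shallow}
    \sqrt n\, \E \nabla^3 f \approx \sum_j \lambda_j u_j^{\otimes 3},
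\end{equation}
where the sum is over the hidden units of all layers. The reason is that $z_j$, and the sensitivity
of the output to unit $j$, both have Hessians of small operator norm. Their derivatives in any fixed
direction therefore concentrate, although their gradients do not.

Equation~\eqref{eq:shallow} does not say which unit belongs to which layer. For this we differentiate
$f$ twice along $u_j$. The result is essentially $\phi''(z_j)$ times the sensitivity of the output to
$j$, so we have isolated one internal unit. Now $z_j$ is itself the output of a random network, and
Eq.~\eqref{eq:shallow} applies to it. Three more derivatives along $u_i$ give approximately zero
unless $i$ precedes $j$, and give a known multiple of the weight from $i$ to $j$ when their layers
are adjacent.

The algorithm and its analysis have three stages:
\begin{enumerate}
    \item Recover most directions from Eq.~\eqref{eq:shallow}. There may be more directions than
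        dimensions, so we turn the tensor into nearly commuting matrices on $\R^{n^3}$ and look for
        common eigenvectors (Lemma~\ref{lem:directions}).
    \item Use fifth derivatives along pairs of directions to sort the units into layers and read off
        the weights (Lemma~\ref{lem:weights}).
    \item Train a new output layer (Lemma~\ref{lem:refit}). This is needed because the errors in
        different units may add up coherently. We show that their coherent part is a linear
        combination of units we have already built.
\end{enumerate}

\subsection{Related work}\label{sec:related}

The closest result is that of Daniely, Srebro and Vardi~\cite{DSV23}, stated above. It allows any
input distribution on the sphere and more general activations and widths. In our setting,
Theorem~\ref{thm:learn} replaces its accuracy-dependent exponent by a constant and allows growing
depth. Deep random networks of width proportional to $n$ are also a standard model in statistical
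physics, where the Bayes-optimal error has been predicted by nonrigorous methods~\cite{CKZ23,BCNPS25}.
Statistical query lower bounds exponential in the depth are known for related random
models~\cite{DGKP20,AAK21}, which suggests that some restriction on $L$ is needed.

Other guarantees for deep networks assume a sparse generative model~\cite{ABGM14}, a special
hierarchical structure~\cite{AL23,Daniely26}, or a network of bounded size~\cite{CKM21}. Fornasier,
Klock and Rauchensteiner~\cite{FKR22}, and later with Fiedler~\cite{FFKR23}, observed that the
Hessians of a deep network are combinations of rank-one matrices given by ``entangled weights'' from
all layers. They use this to identify networks from chosen queries, under conditions that are
supported by experiments. Our directions $u_j$ are averaged versions of their entangled weights.

For one hidden layer, recovering the units from $\E\nabla^3 f$ is the method of Janzamin, Sedghi and
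Anandkumar~\cite{JSA15}; see also~\cite{ZSJBD17}. Positive combinations of ReLUs have recently been
shown to be learnable in fully polynomial time~\cite{DDWZ26,Zheng26}. Our first stage is a variant of
the spectral algorithm of Hopkins, Schramm, Shi and Steurer~\cite{HSSS16}, from whom we take the idea
of contracting several copies of a tensor to suppress cross terms. We give a separate analysis because
our components are neither independent nor isotropic, and our error term depends on them.
Lemma~\ref{lem:stein} is a form of the second order Poincar\'e inequality~\cite{Chatterjee09,NPR09}.
Theorem~\ref{thm:fixed} uses the dimension argument familiar from lower bounds for random
features~\cite{YS19,GMMM21}.

\section{Gaussian Calculus}\label{sec:gaussian}

We write $\eta = n^{-1/2}$, and $\|\cdot\|$ for the Euclidean or operator norm. For a function $A$ of
$x$, we write $\|A\|_p$ for the $L^p$ norm of $\|A(x)\|$. The notation $A = \tO(t)$ means that
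\[
    \|A\|_p \le (p\log n)^{O(1)}e^{O(L)}\,t \qquad \text{for all } p \ge 2,
\]
with constants depending only on $\phi$ and $K$. By H\"older's inequality, such bounds may be
multiplied. They also pass to the maximum of $n^{O(1)}$ functions, by replacing $p$ with $p+\log n$.
We choose $c_0$ so small that, for bounded $p$, every factor hidden in this way is at most
$n^{1/1000}$.

We use Gaussian concentration in the following form~\cite{Pisier86}, of which the case $p=2$ is the
Poincar\'e inequality:
\begin{equation}\label{eq:conc}
    \|F - \E F\|_p \le O(\sqrt p)\,\|\nabla F\|_p.
\end{equation}
Let $D_w$ be the derivative in direction $w$. Its adjoint in $L^2$ is $D_w^*G = (w\cdot x)G - D_wG$.
Let $H(t) = t^3-3t$. For unit vectors $w$ and $w'$,
\begin{equation}\label{eq:hermite}
    \E(F(x)H(w\cdot x)) = \E D_w^3F, \qquad \E(H(w\cdot x)H(w'\cdot x)) = 6(w\cdot w')^3.
\end{equation}

\begin{definition}
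    A smooth function $F:\R^n \to \R$ is \emph{regular} if $F = \tO(1)$, $\nabla F = \tO(1)$ and
    $\nabla^2F = \tO(\eta)$.
\end{definition}

\begin{lemma}\label{lem:stein}
    Let $F = (F_1,\dots,F_r)$ be a tuple of $r \le 3$ regular functions, and let $\Psi:\R^r\to\R$ be
    a fixed smooth function whose derivatives have polynomial growth.
    \begin{enumerate}
        \item[(1)] Suppose that $\nabla G = \tO(1)$, and that
            $\nabla^2G(x')\nabla F_a(x) = \tO(\eta)$ for every $a$ and every coupling of standard
            Gaussians $x,x'$. Then
            \[
                \Cov(G,\Psi(F)) = \sum_a \Cov(G,F_a)\E\partial_a\Psi(F)
                + \tO(\eta)\max_a\|\partial_a\Psi(F)\|_2.
            \]
        \item[(2)] If $Y$ is a Gaussian vector with the same mean as $F$, and with covariance within
            $\tO(\eta)$ of that of $F$, then $\E\Psi(F) = \E\Psi(Y)+\tO(\eta)$.
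    \end{enumerate}
\end{lemma}
\begin{proof}
    Let $x_t = tx+\sqrt{1-t^2}\,\tilde x$, where $\tilde x$ is an independent copy of $x$, and let
    $\Gamma_{a,t} = \nabla F_a(x)\cdot\nabla G(x_t)$. The Gaussian covariance identity gives
    \[
        \Cov(G,\Psi(F)) = \sum_a\int_0^1\E(\partial_a\Psi(F(x))\,\Gamma_{a,t})\,dt,
        \qquad \Cov(G,F_a) = \int_0^1\E\Gamma_{a,t}\,dt.
    \]
    The gradient of $\Gamma_{a,t}$ in $(x,\tilde x)$ is $\tO(\eta)$ by hypothesis. So
    $\Gamma_{a,t}-\E\Gamma_{a,t} = \tO(\eta)$ by Eq.~\eqref{eq:conc}, and (1) follows from
    Cauchy--Schwarz.

    For (2), take $Y$ independent of $x$, and let
    $X_t = \E F+\sqrt t(F-\E F)+\sqrt{1-t}(Y-\E F)$. Differentiate $\E\Psi(X_t)$. Apply (1) with
    $G = F_a$, conditionally on $Y$, to the terms containing $F_a - \E F_a$, and integrate the other
    terms by parts in $Y$. This gives
    \[
        \frac{d}{dt}\E\Psi(X_t) = \frac12\sum_{a,b}\big(\Cov(F_a,F_b)-\Cov(Y_a,Y_b)\big)
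        \E\partial_a\partial_b\Psi(X_t)+\tO(\eta) = \tO(\eta). \qedhere
    \]
\end{proof}

The next lemma is our main way of using the randomness of the weights.

\begin{lemma}\label{lem:fresh}
    Let $W \sim \mcN(0,I_d/d)$ with $d \ge n/K$, and let the function $b:\R^n\to\R^d$ be independent
    of $W$. With probability $1-O(n^{-20})$, if $b = \tO(t)$ then $W\cdot b = \tO(\eta t)$.
\end{lemma}
\begin{proof}
    We have $\E_W\|W\cdot b\|_p^p \le (Kp/n)^{p/2}\|b\|_p^p$. By Markov's inequality,
    $\|W\cdot b\|_p \le e\sqrt{Kp}\,\eta\|b\|_p$ except with probability $e^{-p}$. Take a union bound
    over integers $p \ge 20\log n$, and use monotonicity for the other $p$.
\end{proof}

\subsection{Norms of tensors}

We view a tensor $S \in (\R^n)^{\otimes3}$ as a trilinear form, write $S_a$ for the matrix
$S(e_a,\cdot,\cdot)$, and let $\|S\|_\inj$ be the maximum of $S$ on triples of unit vectors. For
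symmetric $S$, polarization shows that this is within a constant factor of
$\max_{\|w\|=1}|S(w,w,w)|$. Let $[p_i]$ denote the matrix with columns $p_i$. The identity
$\sum_i\beta_ip_ip_i'^T = [\beta_ip_i][p_i']^T$ gives
\begin{equation}\label{eq:schur}
    \|[p_i\otimes p_i']\| \le \max_i\|p_i\|\cdot\|[p_i']\|.
\end{equation}
We also use
\[
    \|S\|_\diamond = \inf\Big\{\max_i\|p_i\|\cdot\|[p_i']\|\cdot\|[p_i'']\| \;:\;
    S = \sum_ip_i\otimes p_i'\otimes p_i''\Big\}.
\]

\begin{lemma}\label{lem:norms}
    \begin{enumerate}
        \item[(1)] $\|\cdot\|_\diamond$ is a norm, and
            $\|S\|_\inj \le \max_{\|w\|=1}\|S(\cdot,\cdot,w)\|_F \le \|S\|_\diamond \le \sqrt n\|S\|_F$.
        \item[(2)] For tensors $A,S^1,S^2,S^3$,
            \[
                \Big\|\sum_{a,b,c}A_{abc}\,S^1_a\otimes S^2_b\otimes S^3_c\Big\|
                \le \|A\|_\inj\|S^1\|_\diamond\|S^2\|_\diamond\|S^3\|_\inj.
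            \]
            The same holds with the roles of $S^1,S^2,S^3$ permuted on the right.
    \end{enumerate}
\end{lemma}
\begin{proof}
    For the triangle inequality, scale two decompositions so that each has $\max_i\|p_i\| = 1$ and
    $\|[p_i']\| = \|[p_i'']\|$, and concatenate them. The first inequality in (1) is immediate, and
    the second follows from Eq.~\eqref{eq:schur}. For the third, let
    $\nu_{bc} = \|S(\cdot,e_b,e_c)\|$, and write $S$ as the sum of the terms
    $\nu_{bc}^{-1}S(\cdot,e_b,e_c)\otimes\sqrt{\nu_{bc}}\,e_b\otimes\sqrt{\nu_{bc}}\,e_c$ with
    $\nu_{bc} \ne 0$. All row and column sums of $\nu$ are at most $\sqrt n\|S\|_F$.

    For (2), write $S^1 = \sum_ip_i\otimes p_i'\otimes p_i''$ and
    $S^2 = \sum_jr_j\otimes r_j'\otimes r_j''$. The matrix in question is
    $([p_i']\otimes[r_j']\otimes I)\,B\,([p_i'']\otimes[r_j'']\otimes I)^T$, where $B$ is block
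    diagonal with blocks $S^3(A(p_i,r_j,\cdot),\cdot,\cdot)$.
\end{proof}

\section{Analysis of the Algorithm}\label{sec:analysis}

We first fix notation. We index the hidden units of all layers together, and denote the output unit
by $o$. Unit $j$ lies in layer $\ell(j)$, has incoming weight vector $W_j$ with entries $W_{ji}$, and
has input $z_j = W_j\cdot h^{\ell(j)-1}$. Thus $z_o = f$. There are $\tO(n)$ units.

For a hidden unit $i$, let $\partial_i$ be the derivative with respect to an additive perturbation of
its output $h_i$. We set
\[
    J_{ji} = \partial_iz_j, \qquad v_j = \E\nabla z_j, \qquad u_j = v_j/\|v_j\|, \qquad
    \gamma_{ji} = \|v_i\|^3\,\E(J_{ji}\phi'''(z_i)).
\]
Note that $J_{ji} = 0$ if $\ell(i) \ge \ell(j)$, and $J_{ji} = W_{ji}$ if $\ell(i) = \ell(j)-1$. For
the output unit we abbreviate
\[
    \delta_i = J_{oi}, \qquad \lambda_i = \gamma_{oi}/\eta, \qquad T = \eta^{-1}\E\nabla^3f.
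\]
The fifth-order information that we use is
\begin{equation}\label{eq:C}
    C(w,w') = \E\big(D_w^2f(x)\,H(w'\cdot x)\big) = \E\big(y\,(D_w^*)^2H(w'\cdot x)\big).
\end{equation}
The learner can compute the constants
\[
    q_1 = \alpha_1 = 1, \qquad q_{\ell+1} = \E_{Y\sim\mcN(0,q_\ell)}\phi(Y)^2, \qquad
    \alpha_{\ell+1} = |\mu_1(q_\ell)|\,\alpha_\ell, \qquad \kappa_\ell = \mu_3(q_\ell)\,\alpha_\ell^3.
\]
The $q_\ell$ lie in a compact interval, on which $|\mu_1|$ and $|\mu_3|$ are bounded above and away
from zero. Hence $\alpha_\ell$, $\kappa_\ell$ and their reciprocals are $e^{O(L)}$ in absolute value.
Finally, we set $\tau = n^{-1/50}$.

By standard bounds for Gaussian matrices, with high probability all weights are $\tO(\eta)$, all
$\|W_j\|$ are $1+\tO(\eta)$, and all $\|W^\ell\|$ are at most a constant $C_0 = C_0(K)$. We assume
this from now on. Then at every $x$, the matrix $J = (J_{ji})$, the matrix $Z$ with rows $\nabla z_j$,
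and the corresponding matrices for the $h_j$ all have operator norm $e^{O(L)}$. The functions $z_j$
and $h_j$ are odd in $x$, and the functions $J_{ji}$ are even.

Everything else that we need about the network is in the following lemma, which is proved in
Section~\ref{sec:main-lemma}.

\begin{lemma}\label{lem:main}
    With high probability, the following hold for all distinct hidden units $i,j$.
    \begin{enumerate}
        \item[(1)] $\|v_j\| = \alpha_{\ell(j)}+\tO(\eta)$ and
            $\E\phi'''(z_j) = \mu_3(q_{\ell(j)})+\tO(\eta)$. Also $u_i\cdot u_j = \tO(\eta)$, and the
            matrix $U = [u_j]$ has norm $\tO(1)$.
        \item[(2)] $\delta_i$, $\gamma_{ji}$, $\gamma_{oi}$, $\nabla^2f$ and the matrix
            $[\nabla\delta_i]$ are all $\tO(\eta)$.
        \item[(3)] $\|T-\sum_i\lambda_iu_i^{\otimes3}\|_\inj = \tO(\eta)$ and
            $\|T\|_\diamond = \tO(1)$.
        \item[(4)] For each $j$, the vector
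            $\big(C(u_j,u_i)-\eta\lambda_j\gamma_{ji}/\|v_j\|\big)_{i\ne j}$ has norm $\tO(\eta^2)$.
        \item[(5)] At most $\tO(\tau n)$ hidden units have $|\lambda_i| < 2\tau$.
    \end{enumerate}
\end{lemma}

\subsection{Proof of Main Results}

In this subsection we fix a network satisfying Lemma~\ref{lem:main}. Each of the three stages uses
its own batch of $n^5$ examples. We bound sampling errors in mean square, and apply Markov's
inequality with a factor $\log n$ to spare.

\begin{lemma}\label{lem:directions}
    In polynomial time, with high probability, we can find pairs $(\hat u_j,\hat\lambda_j)$, one for
    each $j$ in a set $\mcS$ of hidden units, such that $\mcS$ omits only $\tO(\tau n)$ units and,
    after negating some units of the network,
    \[
        \|\hat u_j\| = 1, \qquad \|\hat u_j-u_j\| \le n^{-1/3}, \qquad
        \hat\lambda_j = \lambda_j+\tO(n^{-1/3}), \qquad |\hat\lambda_j| \ge \tau.
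    \]
\end{lemma}
\begin{proof}
    Let $\hat T$ be the empirical mean of $\eta^{-1}y\,(x^{\otimes3}-3\Sym(x\otimes I))$. Its
    expectation is $T$, and each of its $n^3$ entries has variance $\tO(n^{-4})$. So
    $\|\hat T-T\|_F = \tO(\eta)$. Let $T^0 = \sum_i\lambda_iu_i^{\otimes3}$. By
    Lemmas~\ref{lem:norms}~(1) and~\ref{lem:main},
    \begin{equation}\label{eq:That}
        \|\hat T-T^0\|_\inj = \tO(\eta), \qquad \|\hat T\|_\diamond = \tO(1), \qquad
        \|T^0\|_\diamond = \tO(1).
    \end{equation}
    Draw $g \sim \mcN(0,I_n)$, and define a tensor $A$ and an $n^3\times n^3$ matrix $M(g)$ by
    \[
        A(w,w',w'') = \hat T(g,w,\cdot)\cdot\hat T(w',w'',\cdot), \qquad
        M(g) = \sum_{a,b,c}A_{abc}\,\hat T_a\otimes\hat T_b\otimes\hat T_c.
    \]
    We claim that with high probability
    \begin{equation}\label{eq:M}
        M(g) = \sum_j\lambda_j^5\,(g\cdot u_j)\,u_j^{\otimes3}(u_j^{\otimes3})^T+\tO(\eta).
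    \end{equation}

    The inequality for matrix Gaussian series~\cite{Tropp12} says that
    $\|\sum_ag_a\hat T_a\| \le O(\sqrt{\log n})\|\sum_a\hat T_a^2\|^{1/2}$ with high probability.
    The last factor equals $\max_{\|w\|=1}\|\hat T(\cdot,\cdot,w)\|_F = \tO(1)$. Therefore
    $\hat T(g,\cdot,\cdot) = \tO(1)$ and $\|A\|_\inj = \tO(1)$. By Lemma~\ref{lem:norms}~(2) and
    Eq.~\eqref{eq:That}, we may replace $\hat T_a$, $\hat T_b$, $\hat T_c$ by slices of $T^0$, one at
    a time. This gives
    \begin{equation}\label{eq:M2}
        M(g) = U^{\otimes3}\diag\big(\lambda_i\lambda_j\lambda_kA(u_i,u_j,u_k)\big)_{i,j,k}
        \,(U^{\otimes3})^T+\tO(\eta).
    \end{equation}
    Next, $T^0(u_j,u_k,\cdot)$ is $U$ applied to the vector
    $(\lambda_i(u_i\cdot u_j)(u_i\cdot u_k))_i$. The entries of this vector with $i \notin \{j,k\}$
    are $\tO(\eta^2)$, and if $j \ne k$ the two remaining entries are $\tO(\eta)$. Hence
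    \[
        \hat T(u_j,u_k,\cdot) = \mathbf 1_{j=k}\,\lambda_ju_j+\tO(\eta).
    \]
    The error vectors here are independent of $g$. So with high probability, for all $i,j$, we have
    $\hat T(g,u_i,u_j) = \mathbf 1_{i=j}\lambda_j(g\cdot u_j)+\tO(\eta)$. Together these estimates
    give $A(u_i,u_j,u_k) = \mathbf 1_{i=j=k}\lambda_j^2(g\cdot u_j)+\tO(\eta)$. Since
    $\|U\| = \tO(1)$, Eq.~\eqref{eq:M} now follows from Eq.~\eqref{eq:M2}.

    The Gram matrix of the $u_j^{\otimes3}$ has unit diagonal and off-diagonal entries
    $\tO(\eta^3)$, so it is $I+\tO(\eta)$. Thus there are orthonormal vectors $V_j$ with
    $[V_j-u_j^{\otimes3}] = \tO(\eta)$, and Eq.~\eqref{eq:M} also holds with $V_j$ in place of
    $u_j^{\otimes3}$.

    Now draw independent $g_1,\dots,g_{150}$, and let
    $\theta^j = (\lambda_j^5\,g_r\cdot u_j)_r \in \R^{150}$. Suppose $|\lambda_j| \ge \tau$ and
    $k \ne j$. Each of the vectors $\theta^j$ and $\theta^j-\theta^k$ has independent Gaussian
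    coordinates with standard deviation at least $\tau^5/2$. So each has norm at least $\tau^6$,
    except with probability $O(\tau^{150}) = O(n^{-3})$. With high probability this holds for all such
    $j$ and $k$, and all $\|\theta^j\|$ are at most $n$.

    Let $\rho = n^{-0.47}$. For each $\theta$ in a $\rho$-net of the ball of radius $n$ in
    $\R^{150}$, the algorithm stacks the matrices $M(g_r)-\theta_rI$ into one matrix $P_\theta$. It
    \emph{accepts} $\theta$ if the smallest singular value of $P_\theta$ is at most $2\rho$ and the
    next is at least $\tau^6/2$. By Eq.~\eqref{eq:M}, $P_\theta$ is within $\rho$ of a matrix
    $P_\theta^0$ that has right singular vectors $V_k$ with singular values $\|\theta^k-\theta\|$,
    and has the singular value $\|\theta\|$ on their orthogonal complement. Hence, whenever
    $|\lambda_j| \ge \tau$, the net point nearest to $\theta^j$ is accepted.

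    Conversely, suppose $\theta$ is accepted. Then $P_\theta^0$ has one singular value at most
    $3\rho$, and all the others are at least $\tau^6/3$. The orthogonal complement of the $V_k$ has
    dimension greater than one, so the small singular value belongs to some $V_k$. The bottom right
    singular vector $b$ of $P_\theta$ satisfies $\|P^0_\theta b\| \le 3\rho$. It is therefore within
    $O(\rho/\tau^6) = O(n^{-0.35})$ of $\pm u_k^{\otimes3}$. Reshape $b$ as an $n\times n^2$ matrix.
    Its top left singular vector $\hat u$ is within $n^{-1/3}$ of $\pm u_k$, and
    $\hat\lambda = \hat T(\hat u,\hat u,\hat u) = \pm\lambda_k+\tO(n^{-1/3})$, with the same sign.

    We discard the pairs with $|\hat\lambda| < \tau$. Two remaining pairs belong to the same unit
    exactly when $|\hat u\cdot\hat u'| > 1/2$, and we keep one pair for each unit. Every unit with
    $|\lambda_j| \ge 2\tau$ is kept, so Lemma~\ref{lem:main}~(5) bounds the number omitted. Negating
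    unit $k$ negates $u_k$ and $\lambda_k$, and preserves $f$ and all statements of
    Lemma~\ref{lem:main}. So we may take all the signs to be positive.
\end{proof}

\begin{lemma}\label{lem:weights}
    Given the output of Lemma~\ref{lem:directions}, in polynomial time and with high probability we
    can find $L$, the layer of each unit in $\mcS$, and matrices $\hat W^\ell$ that satisfy, after
    padding with zeros,
    \[
        \|\hat W^\ell\| \le C_0, \qquad \|\hat W^\ell-W^\ell\|_F^2 = \tO(\tau n_\ell)
        \qquad (1 \le \ell \le L+1).
    \]
\end{lemma}
\begin{proof}
    For distinct $i,j \in \mcS$, let $\hat C_{ji}$ be the empirical estimate of
    $C(\hat u_j,\hat u_i)$ given by Eq.~\eqref{eq:C}. The squared sampling errors sum to
    $\tO(n^{-3})$.

    We next bound the effect of the errors $d_i = \hat u_i-u_i$. Expand
    $\hat u_i^{\otimes3}-u_i^{\otimes3}$ into seven terms. Six of them have both a factor $u_i$ and a
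    factor $d_i$, and by Eq.~\eqref{eq:schur} they give matrices of norm $\tO(n^{-1/3})$. The matrix
    $[d_i^{\otimes3}]$ has Frobenius norm $\tO(\eta)$. So
    $[\hat u_i^{\otimes3}-u_i^{\otimes3}] = \tO(n^{-1/3})$. By Eq.~\eqref{eq:hermite}, for every unit
    vector $\beta$, the functions $G = \sum_i\beta_iH(u_i\cdot x)$ and
    $\hat G = \sum_i\beta_iH(\hat u_i\cdot x)$ satisfy $\|G\|_2 = \tO(1)$ and
    $\|\hat G-G\|_2 = \tO(n^{-1/3})$. Since $\nabla^2f = \tO(\eta)$, we also have
    $D^2_{\hat u_j}f = \tO(\eta)$ and $D^2_{\hat u_j}f-D^2_{u_j}f = \tO(\eta n^{-1/3})$. Therefore
    \[
        \sum_i\beta_i\big(C(\hat u_j,\hat u_i)-C(u_j,u_i)\big)
        = \E\big(\hat G\,D^2_{\hat u_j}f-G\,D^2_{u_j}f\big) = \tO(\eta n^{-1/3}).
    \]
    Let $R_{ji} = \hat C_{ji}/(\eta\hat\lambda_j)$, and $R_{jj} = 0$. Using
    Lemma~\ref{lem:main}~(4), the bounds on $\hat\lambda_j$, and $\sum_i\gamma_{ji}^2 = \tO(1)$, we
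    get for every $j \in \mcS$
    \begin{equation}\label{eq:R}
        \sum_{i\in\mcS}\big(R_{ji}-\gamma_{ji}/\|v_j\|\big)^2 = \tO(n^{-2/3}/\tau^2) \le n^{-0.6}.
    \end{equation}
    Moreover, $\gamma_{ji} = 0$ when $\ell(i) \ge \ell(j)$. By Lemma~\ref{lem:main}~(1), for hidden
    $j$ and also for $j = o$,
    \begin{equation}\label{eq:adjacent}
        \gamma_{ji} = (\kappa_{\ell(i)}+\tO(\eta))\,W_{ji} \qquad \text{when } \ell(i) = \ell(j)-1.
    \end{equation}

    We find the layers in order. Let $\mcS'$ be the set of units in $\mcS$ not yet assigned. The next
    layer consists of those $j \in \mcS'$ with $\sum_{i\in\mcS'}R_{ji}^2 \le n^{-1/2}$. To see that
    this is correct, suppose that $\mcS'$ consists of the units of $\mcS$ in layers $\ell$ and above.
    If $\ell(j) = \ell$, the sum is at most $n^{-0.6}$ by Eq.~\eqref{eq:R}. If $\ell(j) > \ell$, then
    $\mcS'$ contains all but $\tO(\tau n)$ units of layer $\ell(j)-1$, and these carry all but
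    $\tO(\tau)$ of $\|W_j\|^2$. By Eqs.~\eqref{eq:R} and~\eqref{eq:adjacent}, the sum is then at least
    $e^{-O(L)} > n^{-1/2}$. The process ends after exactly $L$ rounds.

    For units of $\mcS$ in the appropriate layers, we now set
    \[
        \hat W^1_j = \hat u_j, \qquad
        \hat W^\ell_{ji} = \alpha_\ell R_{ji}/\kappa_{\ell-1} \quad (2 \le \ell \le L), \qquad
        \hat W^{L+1}_{oi} = \eta\hat\lambda_i/\kappa_L.
    \]
    On these entries, each row has squared error $\tO(n^{-0.6})$. The omitted rows and columns of
    $W^\ell$ have total squared norm $\tO(\tau n_\ell)$. Finally, we truncate the singular values of
    each $\hat W^\ell$ at $C_0$. This commutes with padding, and is the Frobenius projection onto a
    convex set containing $W^\ell$, so it does not increase the error.
\end{proof}

Since $\|W^\ell\|_F^2 = (1+o(1))n_\ell$ and $\tO(\tau) = o(n^{-1/60})$, this proves
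Theorem~\ref{thm:recover}. Now let $\hat z^\ell$ and $\hat h^\ell$ be defined by Eq.~\eqref{eq:nn}
with the weights $\hat W^\ell$, and let $\Phi = (\hat h^0,\dots,\hat h^L)$. The coordinates of $\Phi$
that correspond to omitted units are zero.

\begin{lemma}\label{lem:refit}
    There is a vector $\beta = \tO(1)$ such that $\|f-\beta\cdot\Phi\|_2^2 = \tO(\tau)$.
\end{lemma}
\begin{proof}
    Let $\Delta^\ell = \hat W^\ell-W^\ell$ for $\ell \le L$. We have
    \[
        \hat z^\ell-z^\ell = \Delta^\ell h^{\ell-1}+\hat W^\ell(\hat h^{\ell-1}-h^{\ell-1}).
    \]
    The map $h^{\ell-1}$ is odd and $e^{O(L)}$-Lipschitz. Applying Eq.~\eqref{eq:conc} to each
    coordinate gives $\Delta^\ell h^{\ell-1} = \tO(\|\Delta^\ell\|_F)$. The second term multiplies
    the previous error by at most a constant. Hence $\hat z^\ell-z^\ell = \tO(\sqrt{\tau n})$.

    We now compare gradients. Let $\delta^\ell = \partial f/\partial h^\ell$, so that
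    $\delta^L = W_o$ and $\delta^0 = \nabla f$. Writing $\circ$ for the entrywise product, we have
    $\delta^{\ell-1} = (W^\ell)^T\zeta^\ell$, where $\zeta^\ell = \phi'(z^\ell)\circ\delta^\ell$. We
    choose the blocks of $\beta$ to be
    \[
        \beta^L = W_o, \qquad \beta^{\ell-1} = -(\Delta^\ell)^T\E\zeta^\ell.
    \]
    These are $\tO(1)$ because $\|\Delta^\ell\| \le 2C_0$. By the chain rule, the gradient of
    $\beta\cdot\Phi$ is $\hat\delta^0$, where $\hat\delta^L = \beta^L$ and
    $\hat\delta^{\ell-1} = \beta^{\ell-1}+(\hat W^\ell)^T(\phi'(\hat z^\ell)\circ\hat\delta^\ell)$.
    Subtracting,
    \[
        \hat\delta^{\ell-1}-\delta^{\ell-1}
        = (\hat W^\ell)^T\big(\phi'(\hat z^\ell)\circ(\hat\delta^\ell-\delta^\ell)\big)
        +(\hat W^\ell)^T\big((\phi'(\hat z^\ell)-\phi'(z^\ell))\circ\delta^\ell\big)
        +(\Delta^\ell)^T(\zeta^\ell-\E\zeta^\ell).
    \]
    The first term is at most a constant times the previous error. The second is $\tO(\sqrt\tau)$,
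    since all entries of $\delta^\ell$ are $\tO(\eta)$. For the third, the Jacobian of $\zeta^\ell$
    has rows $\phi''(z_i)\delta_i\nabla z_i+\phi'(z_i)\nabla\delta_i$, so it is $\tO(\eta)$ by
    Lemma~\ref{lem:main}~(2). Applying Eq.~\eqref{eq:conc} to each coordinate, the third term is
    $\tO(\eta\|\Delta^\ell\|_F) = \tO(\sqrt\tau)$.

    Thus $\nabla(\beta\cdot\Phi-f) = \tO(\sqrt\tau)$. The function $\beta\cdot\Phi-f$ is odd, so it
    has mean zero, and Eq.~\eqref{eq:conc} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
    Up to an additive constant, the loss $\|f-b\cdot\Phi\|_2^2$ equals
    $Q(b) = b^T\Sigma b-2b\cdot\E(y\Phi)$, where $\Sigma = \E\Phi\Phi^T$. The map $\Phi$ is odd and
    $e^{O(L)}$-Lipschitz, and has $x$ as a block, so $1 \le \|\Sigma\| = \tO(1)$. On the third batch,
    the empirical versions of $\Sigma$ and $\E(y\Phi)$ have error $\tO(n^{-3/2})$. So the empirical
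    version $\hat Q$ of $Q$ satisfies
    \[
        |\hat Q(b)-Q(b)| = \tO(n^{-3/2})(1+\|b\|^2) \qquad \text{for all } b.
    \]
    We run $n$ iterations of GD on $\hat Q$, starting from $b_0 = 0$, with learning rate
    $1/(2\|\hat\Sigma\|)$. We output $\hat f = b_n\cdot\Phi$. The usual bound for smooth convex
    functions gives $\hat Q(b_n) \le \hat Q(\beta)+\|\hat\Sigma\|\|\beta\|^2/n$, with $\beta$ as in
    Lemma~\ref{lem:refit}. Step $t$ lowers the empirical squared loss by at least
    $\|\hat\Sigma\|\|b_t-b_{t-1}\|^2$. This loss is nonnegative and starts at $\tO(1)$, so
    $\|b_n\|^2 = \tO(n)$ by Cauchy--Schwarz. Therefore $Q(b_n) \le Q(\beta)+\tO(\eta)$, and
    $\|\hat f-f\|_2^2 = \tO(\tau) \le n^{-1/60}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:main-lemma}

We prove the lemma through a sequence of estimates, each of which holds with high probability for all
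units at once. We apply Lemma~\ref{lem:fresh} at most $n^4$ times, so a union bound covers all its
uses. We abbreviate $\phi''(z_k)$ to $\phi''_k$, and similarly for other derivatives.

Let each of $D,D',D''$ be either a directional derivative in $x$ or one of the $\partial_i$. Then
$DD'z^1 = 0$, and
$DD'z^{\ell+1} = W^{\ell+1}(\phi'(z^\ell)\circ DD'z^\ell+\phi''(z^\ell)\circ Dz^\ell\circ D'z^\ell)$.
Solving this linear recursion, and the analogous one for three derivatives, gives
\begin{align}
    DD'z_j &= \sum_kJ_{jk}\,\phi''_k\,Dz_k\,D'z_k, \label{eq:second}\\
    DD'D''z_j &= \sum_kJ_{jk}\Big(\phi'''_k\,Dz_k\,D'z_k\,D''z_k
    +\phi''_k\big(Dz_k\,D'D''z_k+D'z_k\,DD''z_k+D''z_k\,DD'z_k\big)\Big). \label{eq:third}
\end{align}
When a unit vector $w$ is fixed, we write $s_k = D_wz_k$. The vector $s = Zw$ has norm $e^{O(L)}$.

\begin{lemma}\label{lem:regular}
    For every unit $j$, including $o$, and every hidden unit $i$, the functions $z_j$ and
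    $J_{ji}/\eta$ are regular. For each $j$, the matrix with columns $\nabla J_{ji}$ is $\tO(\eta)$.
\end{lemma}
\begin{proof}
    We have $J_{ji} = W_j\cdot\partial_ih^{\ell(j)-1}$. The second factor is $\tO(1)$ and does not
    depend on $W_j$, so $J_{ji} = \tO(\eta)$ by Lemma~\ref{lem:fresh}. It follows that for any hidden
    $i,i'$, the vector $(\phi''_kJ_{ki}J_{ki'})_k$ is $\tO(\eta)$. By Eq.~\eqref{eq:second} and the
    bound on $\|J\|$, so are the vectors $(\partial_i\partial_{i'}z_k)_k$ and
    $(\partial_i\partial_{i'}h_k)_k$. A second use of Lemma~\ref{lem:fresh} gives
    \begin{equation}\label{eq:mixed}
        \partial_i\partial_{i'}z_j = W_j\cdot\partial_i\partial_{i'}h^{\ell(j)-1} = \tO(\eta^2).
    \end{equation}

    By Eq.~\eqref{eq:second}, $\nabla^2z_j = Z^T\diag(J_{jk}\phi''_k)_k\,Z = \tO(\eta)$. Since $z_j$
    is odd and $e^{O(L)}$-Lipschitz, it is regular.

    Equation~\eqref{eq:second} also gives
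    \begin{equation}\label{eq:DJ}
        D_wJ_{ji} = \sum_kJ_{jk}\,\phi''_k\,J_{ki}\,s_k.
    \end{equation}
    As a vector in $i$, this is $J^T$ applied to $(J_{jk}\phi''_ks_k)_k$. As a vector in $j$, it is
    $J$ applied to $(\phi''_kJ_{ki}s_k)_k$. In both cases it is $\tO(\eta)$. Next, by
    Eq.~\eqref{eq:third},
    \[
        D_w^2J_{ji} = \sum_kJ_{jk}\phi'''_kJ_{ki}s_k^2+2\sum_kJ_{jk}\phi''_ks_kD_wJ_{ki}
        +\sum_kJ_{jk}\phi''_kJ_{ki}D_w^2z_k.
    \]
    The first two sums are $\tO(\eta^2)$ by the preceding bounds and Cauchy--Schwarz. In the third,
    substitute $D_w^2z_k = \sum_{i'}J_{ki'}\phi''_{i'}s_{i'}^2$ and sum over $k$ first. The result is
    $\sum_{i'}\phi''_{i'}s_{i'}^2\,\partial_i\partial_{i'}z_j$, which is $\tO(\eta^2)$ by
    Eq.~\eqref{eq:mixed}. At each $x$, these bounds depend on $w$ only through the bound on $\|s\|$.
    So they hold for the supremum over unit $w$, which gives the required operator norms.
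\end{proof}

By Lemma~\ref{lem:regular} and Eq.~\eqref{eq:conc}, for each fixed unit vector $w$,
\begin{equation}\label{eq:directional}
    D_wz_j = v_j\cdot w+\tO(\eta), \qquad D_wJ_{ji} = \tO(\eta^2).
\end{equation}
For the second estimate we used that $D_wJ_{ji}$ is odd, and so has mean zero. The constants do not
depend on $w$. No new event over the weights is involved, so $w$ may depend on the weights.

\begin{lemma}\label{lem:moments}
    For all distinct units $i,j$, with $\ell = \ell(j)$,
    \[
        \Var z_j = q_\ell+\tO(\eta), \quad \|v_j\| = \alpha_\ell+\tO(\eta), \quad
        \Cov(z_i,z_j) = \tO(\eta), \quad v_i\cdot v_j = \tO(\eta).
    \]
    Also $\E\phi^{(r)}(z_j) = \mu_r(q_\ell)+\tO(\eta)$ for $r = 1,3$.
\end{lemma}
\begin{proof}
    Let $\Sigma$ be the covariance matrix of $h^{\ell-1}$, and let $A$ be its expected Jacobian. Both
    have norm $\tO(1)$ and are independent of $W_j$. We have $\Var z_j = W_j^T\Sigma W_j$ and
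    $v_j = A^TW_j$. By concentration of Gaussian quadratic forms,
    \[
        \Var z_j = \tr(\Sigma)/n_{\ell-1}+\tO(\eta), \qquad
        \|v_j\|^2 = \|A\|_F^2/n_{\ell-1}+\tO(\eta).
    \]
    For $\ell = 1$ we have $\Sigma = A = I$. For $\ell > 1$, let $k$ be a unit of layer $\ell-1$. The
    $k$th diagonal entry of $\Sigma$ is $\E\phi(z_k)^2$. The $k$th row of $A$ is
    $\E(\phi'_k\nabla z_k) = (\E\phi'_k)v_k+\tO(\eta)$, as we see by testing against unit vectors and
    using Eq.~\eqref{eq:directional}. By Lemma~\ref{lem:stein}~(2), the expectations of $\phi^2$,
    $\phi'$ and $\phi'''$ at $z_k$ are within $\tO(\eta)$ of their values at a centered Gaussian of
    the same variance. These values are $O(1)$-Lipschitz functions of the variance. So from one layer
    to the next, the error in $\Var z_j$ is multiplied by at most a constant and increased by
    $\tO(\eta)$. It therefore stays $\tO(\eta)$, and the same argument then applies to $\|v_j\|^2$.

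    For the two remaining bounds, suppose $\ell(i) \le \ell(j)$. Then
    $\Cov(z_i,z_j) = W_j\cdot\E(z_ih^{\ell-1})$ and $v_i\cdot v_j = W_j\cdot Av_i$. In both, the
    second factor is $\tO(1)$ and independent of $W_j$, so Lemma~\ref{lem:fresh} applies.
\end{proof}

The matrix with rows $v_j$ is $\E Z$, so $\|U\| = \tO(1)$. We can now prove the structure theorem,
for the subnetwork below any unit.

\begin{lemma}\label{lem:cubic}
    For every unit $j$, including $o$, and every unit vector $w$,
    \[
        \E D_w^3z_j = \sum_i\gamma_{ji}(u_i\cdot w)^3+\tO(\eta^2).
    \]
    Moreover, $\|\E\nabla^3z_j\|_\diamond = \tO(\eta)$.
\end{lemma}
\begin{proof}
    By Eq.~\eqref{eq:third}, $D_w^3z_j = \sum_kJ_{jk}(\phi'''_ks_k^3+3\phi''_ks_kD_w^2z_k)$.
    Expanding $D_w^2z_k$ by Eq.~\eqref{eq:second} and using Eq.~\eqref{eq:DJ}, we obtain
    \begin{equation}\label{eq:cubic}
        D_w^3z_j = \sum_iJ_{ji}\phi'''_is_i^3+3\sum_i\phi''_is_i^2D_wJ_{ji}.
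    \end{equation}
    The second sum is $\tO(\eta^2)$ by Eq.~\eqref{eq:directional}, since $\sum_is_i^2 = \tO(1)$. In
    the first sum, replacing $s_i$ by $\bar s_i = v_i\cdot w$ causes an error of at most
    \[
        O(1)\cdot\max_i|J_{ji}|\cdot\max_i|s_i-\bar s_i|\cdot\sum_i(s_i^2+\bar s_i^2) = \tO(\eta^2).
    \]
    Taking expectations proves the first claim.

    By Eq.~\eqref{eq:cubic}, the tensor $\nabla^3z_j$ is the sum of
    $\sum_iJ_{ji}\phi'''_i(\nabla z_i)^{\otimes3}$ and the three arrangements of
    $\sum_i\phi''_i\,\nabla z_i\otimes\nabla z_i\otimes\nabla J_{ji}$. Each of these four tensors has
    $\diamond$-norm $\tO(\eta)$, by Lemma~\ref{lem:regular} and the bound on $\|Z\|$. The second claim
    follows by convexity of the norm.
\end{proof}

\begin{lemma}\label{lem:pairs}
    For every hidden unit $j$, and every unit vector $\beta$ indexed by the other hidden units,
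    \[
        \sum_{i\ne j}\beta_iC(u_j,u_i)
        = \frac{\gamma_{oj}}{\|v_j\|}\sum_{i\ne j}\beta_i\gamma_{ji}+\tO(\eta^2).
    \]
\end{lemma}
\begin{proof}
    Take $w = u_j$. By Eq.~\eqref{eq:directional} and Lemma~\ref{lem:moments}, we have
    $s_j = \|v_j\|+\tO(\eta)$, and $s_k = \tO(\eta)$ for $k \ne j$. By Eq.~\eqref{eq:second},
    \[
        D_w^2f = \delta_j\phi''_js_j^2+W_o\cdot\sum_{k\ne j}\phi''_ks_k^2\,\partial_kh^L.
    \]
    The vector $(s_k^2)_{k\ne j}$ is $\tO(\eta)$, and hence so is the last sum. This sum does not
    depend on $W_o$. By Lemma~\ref{lem:fresh},
    \begin{equation}\label{eq:isolate}
        D_{u_j}^2f = \|v_j\|^2\,\delta_j\,\phi''(z_j)+\tO(\eta^2).
    \end{equation}
    The rest of the proof uses no further randomness of the weights, so it applies to all $\beta$.

    Let $G = \sum_{i\ne j}\beta_iH(u_i\cdot x)$, so that the left side of the lemma is
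    $\E(G\,D_{u_j}^2f)$. The function $G$ is odd, and
    $\nabla G = \sum_i\beta_iH'(u_i\cdot x)u_i = \tO(1)$. Hence $G = \tO(1)$. Let $F$ be either of the
    regular functions $z_j$ and $\delta_j/\eta$. By Eq.~\eqref{eq:directional} and
    Lemma~\ref{lem:moments}, $D_{u_i}F = \tO(\eta)$ for all $i \ne j$. Therefore
    \[
        \nabla^2G(x')\nabla F(x) = \sum_{i\ne j}\beta_iH''(u_i\cdot x')\,D_{u_i}F(x)\,u_i = \tO(\eta).
    \]
    So Lemma~\ref{lem:stein}~(1) applies to the pair $(z_j,\delta_j/\eta)$ with
    $\Psi(z,b) = b\,\phi''(z)$. We have $\Cov(G,\delta_j) = 0$, because $G$ is odd and $\delta_j$ is
    even. Thus
    \[
        \E(G\,\delta_j\phi''(z_j)) = \E(\delta_j\phi'''(z_j))\,\E(Gz_j)+\tO(\eta^2)
        = \frac{\gamma_{oj}}{\|v_j\|^3}\E(Gz_j)+\tO(\eta^2).
    \]
    Finally, by Eq.~\eqref{eq:hermite} and Lemma~\ref{lem:cubic},
    \[
        \E(z_jH(u_i\cdot x)) = \gamma_{ji}+\sum_{k\ne i}\gamma_{jk}(u_k\cdot u_i)^3+\tO(\eta^2)
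        = \gamma_{ji}+\tO(\eta^2).
    \]
    As $\sum_i|\beta_i| = \tO(\sqrt n)$, this gives $\E(Gz_j) = \sum_i\beta_i\gamma_{ji}+\tO(\eta)$.
    Since $\gamma_{oj} = \tO(\eta)$, the lemma follows from Eq.~\eqref{eq:isolate}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
    Statements (1)--(4) follow from Lemmas~\ref{lem:moments}, \ref{lem:regular}, \ref{lem:cubic}
    and~\ref{lem:pairs}, in that order. It remains to prove (5).

    Fix a hidden unit $i$, and for $\ell(i) \le \ell \le L$ let
    $\xi^\ell = \E(\phi'''(z_i)\,\partial_ih^\ell)$. Then
    $\|\xi^{\ell(i)}\| = |\E\phi'''(z_i)| = \Omega(1)$. For a hidden unit $k$ in layer $\ell+1$,
    \[
        \xi^{\ell+1}_k = \E(\phi'''(z_i)\phi'(z_k)J_{ki}), \qquad
        W_k\cdot\xi^\ell = \E(\phi'''(z_i)J_{ki}).
    \]
    The regular functions $z_i$, $z_k$ and $J_{ki}/\eta$ have pairwise covariances $\tO(\eta)$, by
    Lemma~\ref{lem:moments} and parity. Comparing them with independent Gaussians by
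    Lemma~\ref{lem:stein}~(2), we get
    $\xi^{\ell+1}_k = \mu_1(q_{\ell+1})\,W_k\cdot\xi^\ell+\tO(\eta^2)$. The vector $\xi^\ell$ is
    independent of $W^{\ell+1}$, so $\|W^{\ell+1}\xi^\ell\| = \Omega(\|\xi^\ell\|)$ except with
    probability $e^{-\Omega(n)}$. Hence $\|\xi^{\ell+1}\| \ge \Omega(\|\xi^\ell\|)-\tO(\eta)$, and so
    $\|\xi^L\| \ge e^{-O(L)}$.

    Now $\lambda_i = \eta^{-1}\|v_i\|^3\,W_o\cdot\xi^L$. Given the hidden weights, this is a centered
    Gaussian. We have just shown that, with high probability, its standard deviation is at least
    $e^{-O(L)}$ for every $i$. In that case the expected number of units with $|\lambda_i| < 2\tau$ is
    $\tO(\tau n)$, and (5) follows from Markov's inequality.
\end{proof}

\section{Fixed Features}\label{sec:fixed}

We now prove the lower bound. Each unit of the last hidden layer correlates with a Hermite polynomial
of high degree along its own direction, and no small space is close to many such polynomials.

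\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
    We have $q_L > 0$, since $q_{\ell+1} \ge \mu_1(q_\ell)^2q_\ell$. The function $\phi$ is bounded
    and nonconstant, so it is not a polynomial. Hence there is a $k > C$ with $\mu_k(q_L) \ne 0$. Let
    $G_u(x) = \mathrm{He}_k(u\cdot x)/\sqrt{k!}$, where $\mathrm{He}_k$ is the monic Hermite
    polynomial. For unit vectors $u,u'$ we have $\E(G_uG_{u'}) = (u\cdot u')^k$.

    Let $j$ be a unit of layer $L$. The functions $z_j$ and $u_j\cdot x$ are regular, and their
    covariance is $\|v_j\|$. By Lemmas~\ref{lem:stein}~(2) and~\ref{lem:moments}, with high
    probability
    \[
        |\E(h_jG_{u_j})| = b+o(1), \qquad \text{where } b = |\mu_k(q_L)|\,\alpha_L^k/\sqrt{k!} > 0.
    \]
    Let $\Pi$ be the orthogonal projection onto $\mcF$. The law of $W^1$ is invariant under rotations
    of the input, so $u_j$ is uniform on the sphere. By Cauchy--Schwarz for the Hilbert--Schmidt
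    inner product, with $u,u'$ independent and uniform,
    \[
        \E_u\|\Pi G_u\|_2^2 = \langle\Pi,\E_uG_u\otimes G_u\rangle
        \le n^{C/2}\big(\E(u\cdot u')^{2k}\big)^{1/2} = O(n^{(C-k)/2}) = o(1).
    \]
    So with high probability,
    $\|h_j-\Pi h_j\|_2 \ge |\E(h_jG_{u_j})|-\|\phi\|_\infty\|\Pi G_{u_j}\|_2 \ge b-o(1)$. Averaging
    over the output weights gives
    $\E_{W_o}\|f-\Pi f\|_2^2 = n_L^{-1}\sum_j\|h_j-\Pi h_j\|_2^2$. The theorem follows with
    $\eps = b^2/2$.
\end{proof}

\section{Discussion}

We have shown that a typical deep network can be learned, and its weights recovered, in polynomial
time. Although approximating such a network well takes polynomials of high degree, the information
needed to rebuild it is already present in degrees $3$ and $5$. We have not tried to optimize the
exponents.

The result is not fully polynomial in the sense of~\cite{VW19}, since it reaches error $n^{-1/60}$
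and not an arbitrary $\eps$. Most of this error comes from units whose coefficient $\lambda_j$ happens
to be small. It would be interesting to know whether GD on all layers, started from the recovered
weights, can find these units and converge to the target. Whether GD succeeds from a random start
also remains open.

We used oddness of $\phi$ to remove the second sum in Eq.~\eqref{eq:cubic} and to decouple $z_j$ from
$\delta_j$. With biases, or with ReLU units, each hidden unit should contribute a second direction to
the third Hermite tensor, and our proof does not cover this. Nor does it cover layers much wider than
the input, for which we expect that tensors of higher order are needed.

\end{document}
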